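\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{|#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle_F}
\newcommand{\sigmin}{\sigma_{\min}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\title{Sharp rates for geometrically regularized autoencoders\\
with noisy covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
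\maketitle

\begin{abstract}
A reduced simulator for a diffusion on an unknown $d$-dimensional
manifold needs a chart with accurate tangent spaces. Hill and Ye train
such a chart with the $\rho$-loss. For $m$ landmarks and smoothness $n$
they prove the rate $m^{-2(n-1)/(2(n-1)+d)}$, up to logarithms, given the
true latent coordinates and exact tangent projectors. We remove both
idealizations and obtain a faster rate. If the landmark density is bounded
above and the covariance labels carry noise of constant size, the $d$ in
this exponent drops to $d(d-1)/(n+d-1)$, until the noiseless rate
$m^{-2(n-1)/d}$ is reached. More generally, we determine the minimax
$\rho$-risk over independent, not necessarily identically distributed,
landmarks for every noise level and for a scale of designs running from
arbitrary laws to bounded densities. The bounds match up to constants,
except for one logarithm at two critical values of $n$. The main tool is
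a bound on the number of landmarks at which a smooth function can vanish
while its gradient is large.
\end{abstract}

\section{Introduction}\label{sec:intro}

The slow variables of a stiff stochastic system often live on a
$d$-dimensional manifold $M\subset\R^D$ that is not known in advance.
Short simulations from landmarks $x_1,\dots,x_m\in M$ give estimates of
the local covariance $\Lambda(x_i)$~\cite{CM}, whose range is the tangent
space at $x_i$. Hill and Ye~\cite{HY} use this to train an autoencoder
with the \emph{$\rho$-loss}, which adds a mismatch of tangent projectors
to the reconstruction error. For a chart in $W^{n,\infty}$, their main
result \cite[Theorem~4.5]{HY} bounds the expected $\rho$-risk of
empirical risk minimization (ERM) over deep networks by
\begin{equation}\label{eq:old}
  m^{-2p/(2p+d)},\qquad p:=n-1,
\end{equation}
up to logarithms. This is the rate of Yang and He~\cite{YH} for $H^1$
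training. The theorem leaves three issues open.
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Oracle coordinates.} Its estimator is told the latent
  coordinate of each landmark, so no encoder is learned.
\item \textbf{Exact covariances.} Its tangent labels are error-free. The
  effect of estimating them from bursts is posed as a problem
  in~\cite{HY}.
\item \textbf{Sharpness.} The exponent in~\eqref{eq:old} is that of noisy
  regression of a $p$-smooth field~\cite{Stone}. It draws no benefit from
  the fact that the landmarks lie on $M$.
\end{enumerate}

Neighbouring theories address parts of these questions. Generalization
bounds for chart and denoising autoencoders~\cite{LHLL,YLL} allow a
learned encoder, and concern reconstruction error. When the sampling
density is bounded above and \emph{below}, positions alone determine
tangent spaces to within $(\log m/m)^{p/d}$~\cite{AL}. For function
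recovery from uniform samples, Krieg and Sonnleitner~\cite{KS} show that
the logarithm disappears in integral norms. A lower bound on the density
is unattractive for metastable systems, whose equilibrium laws put very
little mass near barriers. Noiseless regression under general designs is
studied in~\cite{KK}, and regression with noisy values and noisy
derivatives in~\cite{HallY,DC}. Our problem combines exact values, noisy
first-order data and a design that may degenerate.

The starting observation is that a model which reconstructs all landmarks
has a residual that vanishes at each of them. Its tangent space can be
wrong at a landmark only if the residual has a large gradient there. Such
landmarks lie on a smooth hypersurface, and a smooth hypersurface cannot
pass through many random points. For uniform points and hypersurfaces of
fixed regularity, the last fact is the ``connect-the-dots'' phenomenon of
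Arias-Castro, Donoho, Huo and Tovey~\cite{ADHT}. We prove a version for
zero sets, at every size of the gradient. It shows that the noisy labels
are needed on only a small fraction of the landmarks.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllcc}
\toprule
 & Design & Tangent labels & Exponent & $d=n=2$\\
\midrule
Hill--Ye (oracle) & arbitrary & exact & $2p/(2p+d)$ & $1/2$\\
\midrule
This paper & arbitrary & exact & $\min\{1,2p/d\}$ & $1$\\
 & arbitrary & constant noise & $2p/(2p+d)$ & $1/2$\\
 & bounded density & none & $\min\{n/(n+d-1),2p/d\}$ & $2/3$\\
 & bounded density & constant noise & $2p/\max\{d,2p+d_*\}$ & $3/4$\\
\bottomrule
\end{tabular}
\caption{Exponents $e$ in the $\rho$-risk $m^{-e}$, with
$d_*=d(d-1)/(n+d-1)$. The last four rows hold with a learned encoder and
are minimax over independent landmarks.}\label{tab:rates}
\end{table}

\noindent\textbf{Contributions.}
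\begin{enumerate}
\item A generalization bound for a sieved $\rho$-ERM, with a learned
  encoder and noisy covariances (Theorem~\ref{thm:main} and
  Table~\ref{tab:rates}). It is polynomially faster than~\eqref{eq:old}
  in the setting of~\cite{HY}, and it stays so under constant noise if
  the density is bounded above.
\item A matching lower bound (Theorem~\ref{thm:lower}). We also show that
  the estimator has to change, since~\eqref{eq:old} is nearly sharp for
  ERM over the class used in~\cite{HY} (Proposition~\ref{prop:erm}).
\end{enumerate}
The two exponents for arbitrary designs are those of noiseless and noisy
regression of the projector field, and we claim no novelty for them as
regression rates. The main new regime is the one in which positions and
noisy labels together do better than either does alone.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:geometry} describes the models and the data.
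Section~\ref{sec:zero} counts landmarks on zero sets.
Section~\ref{sec:gen} proves the upper and lower bounds, and
Section~\ref{sec:discussion} lists what remains open.

\section{Geometry from Noisy Dynamics Data}\label{sec:geometry}

Throughout, $2\le d<D$, $n>1$, $p=n-1$, $m\ge2$, and
$\Om\subset(0,1)^d$ is a Lipschitz domain. For $a>0$, the $C^a$ norm
bounds all derivatives of order at most $\lceil a\rceil-1$, together with
the H\"older constants of exponent $a-\lceil a\rceil+1$ of the highest
ones. For integer $a$ this is the space $W^{a,\infty}$. We write $\abs E$
for Lebesgue measure. Constants $c,C>0$ depend only on $d,D,n$ and the
parameters $B,s,A,\kappa,\gamma,\Gamma$ below. In particular they do not
depend on $m$, the noise level or the size of a network.

\subsection{Charts and the \texorpdfstring{$\rho$}{rho}-risk}

Let $M=\phi_\star(\Om)$, let $x_i=\phi_\star(z_i)$, and let $P_\star(z)$
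be the orthogonal projector onto the range of $D\phi_\star(z)$. We treat
two settings together.
\begin{itemize}[leftmargin=*]
\item \emph{Oracle setting.} The learner sees $z_i$ and $x_i$. A model
  $\theta$ is a decoder $\phi$, and we put $\psi_\theta=\phi$ and
  $X_\theta=D\phi$.
\item \emph{Autoencoder setting.} The learner sees $x_i$ and knows a
  compact set $U\supset M$. A model is a pair $\theta=(\pi,\phi)$, and we
  put $\psi_\theta=\phi\circ\pi\circ\phi_\star$ and
  $X_\theta=(D\phi)\circ\pi\circ\phi_\star$.
\end{itemize}
We require $X_\theta$ to have rank $d$, and let $P_\theta$ be the
projector onto its range. In both settings $\psi_\theta(z_i)$ and
$P_\theta(z_i)$ can be computed from the data. Following~\cite{HY}, the
loss and the risk under a law $\nu$ on $\Om$ are
\[
 \ell_\rho(z;\theta)=\norm{\psi_\theta(z)-\phi_\star(z)}^2
   +\tfrac12\norm{P_\theta(z)-P_\star(z)}_F^2,
 \qquad R(\theta)=\int\ell_\rho(z;\theta)\,d\nu(z).
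\]

Fix $B,s>0$. An oracle model is \emph{regular} if
$\norm\phi_{C^n(\R^d)}\le B$ and $\sigmin(D\phi)\ge s$ on $\Om$. An
autoencoder is \emph{regular} if $\norm\phi_{C^n(\R^d)}\le B$,
$\norm\pi_{C^n(\R^D)}\le B$ and $\sigmin(D\phi)\ge s$ on $\pi(U)$.

\begin{assumption}[Target chart]\label{ass:target}
The target is regular. In the autoencoder setting this means that
$(\pi_\star,\phi_\star)$ is regular for some $\pi_\star$ with
$\pi_\star\circ\phi_\star=\mathrm{id}$ on $\Om$.
\end{assumption}

In the oracle setting this follows from \cite[Assumption~4.1]{HY} by
rescaling and extension \cite[Chapter~VI]{Stein}. For a Monge patch, $U$
can be any ball containing $M$, with $\pi_\star$ a coordinate projection
cut off outside $U$.

\begin{lem}[Regular models]\label{lem:regular}
Under Assumption~\ref{ass:target}, let $\theta$ be regular, with residual
$f_\theta=\psi_\theta-\phi_\star$. Then
\textup{(i)}~$\norm{f_\theta}_{C^n(\R^d)}\le C$, and
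\textup{(ii)}~$\norm{P_\theta-P_\star}_F\le\sqrt2\,s^{-1}
\norm{Df_\theta}_F$ on $\Om$.
\textup{(iii)}~For $0<t\le1$ there are at most $\exp(Ct^{-d/p})$ regular
models such that every regular $\theta$ satisfies
$\sup_\Om(\norm{\psi_\theta-\psi_{\theta'}}
+\norm{P_\theta-P_{\theta'}}_F)\le t$ for one of them, $\theta'$.
\end{lem}

\begin{proof}
Since $n>1$, the chain rule bounds $\psi_\theta$ in $C^n$ and $X_\theta$
in $C^p$. This gives (i). Let $X,X'\in\R^{D\times d}$ have rank $d$ and
range projectors $P,P'$, with $\sigmin(X')\ge s$. As in
\cite[Lemmas~3.1--3.2]{HY},
\begin{equation}\label{eq:proj}
 \tfrac12\norm{P-P'}_F^2
 =\norm{(I-P)X'(X'^\top X')^{-1/2}}_F^2\le s^{-2}\norm{(I-P)X'}_F^2 .
\end{equation}
For (ii), take $X'=D\phi_\star$ and use $(I-P_\theta)D\psi_\theta=0$.
Since $(I-P)X=0$, \eqref{eq:proj} also gives
$\norm{P-P'}_F\le\sqrt2\,s^{-1}\norm{X-X'}_F$. Now (iii) follows from the
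theorem of Kolmogorov and Tikhomirov~\cite{KT} that a ball of
$C^p([0,1]^d)$ is covered by $\exp(Ct^{-d/p})$ sup-norm balls of radius
$t$, applied to $(\psi_\theta,X_\theta)$.
\end{proof}

\subsection{Landmarks and covariance labels}

\begin{assumption}[Design]\label{ass:design}
The points $z_1,\dots,z_m\in\Om$ are independent, and $\nu$ is the
average of their laws. For some $A\ge1$ and $\kappa\in[0,1]$,
\[
  \nu(E)\le A\abs E^\kappa\quad\text{for all Borel }E\subset[0,1]^d
  \qquad(0^0:=1).
\]
\end{assumption}

This covers i.i.d.\ and stratified sampling from $\nu$. The value
$\kappa=0$ allows every $\nu$, and $\kappa=1$ means that the density is
at most $A$. We write $\nu_m$ for the empirical measure and put
\begin{equation}\label{eq:beta}
  \beta=\frac{n\kappa}{n\kappa+d-1},\qquad
  d_*=d(1-\beta)=\frac{d(d-1)}{n\kappa+d-1}.
\end{equation}

\begin{lem}[Finite families of sets]\label{lem:finite}
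For every finite family $\cA$ of Borel sets,
\[
 \E\max_{S\in\cA}\bigl(\nu_m(S)-2\nu(S)\bigr)_+\le\frac{\log(1+\#\cA)}m,
 \quad
 \E\max_{S\in\cA}\bigl(\nu(S)-2\nu_m(S)\bigr)_+\le\frac{2\log(1+\#\cA)}m .
\]
\end{lem}

\begin{proof}
Independence gives
$\E e^{\lambda m\nu_m(S)}\le\exp((e^\lambda-1)m\nu(S))$. With
$\lambda=\pm1$, both $e^{m(\nu_m(S)-2\nu(S))}$ and
$e^{m(\nu(S)/2-\nu_m(S))}$ have mean at most one. Sum over
$\cA\cup\{\emptyset\}$ and apply Jensen's inequality.
\end{proof}

\begin{assumption}[Labels]\label{ass:labels}
Given the landmarks, the labels $Y_1,\dots,Y_m$ are independent symmetric
$D\times D$ matrices. The conditional mean $\bar Y_i$ has top-$d$
spectral projector $P_\star(z_i)$, and its eigenvalues satisfy
$\lambda_d-\lambda_{d+1}\ge\gamma>0$ and $\lambda_1-\lambda_D\le\Gamma$.
For some $\tau\ge0$ and all matrices $S$,
\[
 \E\bigl[\exp\ip{Y_i-\bar Y_i}{S}\bigm|z_1,\dots,z_m\bigr]
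 \le\exp(\tau^2\norm S_F^2/2).
\]
\end{assumption}

The exact projectors of~\cite{HY} have $\tau=0$ and $\gamma=\Gamma=1$. An
average of $K$ independent bounded unbiased estimates of
$\Lambda(x_i)+\sigma^2I$ has $\tau=O(K^{-1/2})$. Constant noise thus
models a fixed number of bursts per landmark. The labels need no spectral
truncation, because of the following standard fact, whose lower bound is
the curvature lemma of~\cite{VL}.

\begin{lem}[Curvature of the tangent loss]\label{lem:curv}
Let $P=P_\star(z_i)$. For every orthogonal projector $P'$ of rank $d$,
\[
 \tfrac\gamma2\norm{P-P'}_F^2\le\ip{\bar Y_i}{P-P'}
 \le\tfrac\Gamma2\norm{P-P'}_F^2 .
\]
\end{lem}

\begin{proof}
Let $u_j$ be ordered orthonormal eigenvectors of $\bar Y_i$, and put
$b_j=\norm{P'u_j}^2\in[0,1]$. The middle term equals
$\sum_{j\le d}\lambda_j(1-b_j)-\sum_{j>d}\lambda_jb_j$, while
$\sum_{j\le d}(1-b_j)=\sum_{j>d}b_j=\frac12\norm{P-P'}_F^2$.
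\end{proof}

\section{The Zero Set of the Residual}\label{sec:zero}

By Lemma~\ref{lem:regular}(ii), we must count landmarks at which a smooth
function is small and steep. Section~\ref{ssec:cover} covers the set of
such points by one of a few thin sets, and Section~\ref{ssec:count}
counts the landmarks in them.

Let $\cF$ be the unit ball of $C^n(\R^d;\R)$, and let
$k=\lceil n\rceil-1$. By equivalence of norms and scaling, a polynomial
$q$ of degree at most $k$ on a cube $Q$ of side $\ell$ satisfies
\begin{equation}\label{eq:markov}
  \sup\nolimits_Q\norm{\nabla q}\le C\ell^{-1}\sup\nolimits_Q\abs q .
\end{equation}
Hence there is an integer $g=g(d,k)$ such that
\begin{equation}\label{eq:sub}
 \abs q\ge\tfrac12\sup\nolimits_Q\abs q
 \quad\text{on one of the grid subcubes of $Q$ of side $2^{-g}\ell$.}
\end{equation}
The same holds on intervals.

\subsection{Covering the steep part of a zero set}\label{ssec:cover}

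Where the gradient is small, a zero set can be strongly curved and have
many components. We handle this by replacing the function locally with a
polynomial, as in Yomdin's quantitative Sard theorem~\cite{Yomdin}.

\begin{lem}[Volume near a zero set]\label{lem:volume}
For $f\in\cF$, $0<t\le1$ and $\lambda>0$,
\[
 \bigl|\{z\in[0,1]^d:\ \norm{\nabla f(z)}\ge t,\
   \abs{f(z)}\le\lambda\norm{\nabla f(z)}\}\bigr|\le C\lambda t^{-1/p}.
\]
\end{lem}

\begin{proof}
At every point some partial derivative has modulus at least
$\norm{\nabla f}/\sqrt d$. By Fubini's theorem, and after changing $t$
and $\lambda$ by factors $\sqrt d$, it suffices to treat a function $u$
of one variable with $\norm u_{C^n}\le1$.

Cut $[0,1]$ into at most $Ct^{-1/p}$ intervals, on each of which $u'$ is
within $t/4$ of a Taylor polynomial $q$ of degree at most $k-1$. In such
an interval, $\{\abs q\ge t/2\}$ contains $\{\abs{u'}\ge t\}$ and has at
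most $2k$ components. On each component $q$ has constant sign and
$\frac12\le u'/q\le\frac32$. Suppose that $x<y$ lie in one component and
both satisfy $\abs u\le\lambda\abs{u'}$. With
$\mu=\max_{[x,y]}\abs q>0$, \eqref{eq:sub} gives
\[
  c(y-x)\mu\le\tfrac12\int_x^y\abs q\le\abs{u(y)-u(x)}\le3\lambda\mu .
\]
So each component contributes a set of diameter at most $C\lambda$.
\end{proof}

The next proof runs the coding scheme of~\cite{KT} adaptively, refining
only near the steep part of the zero set.

\begin{lem}[Thin covers]\label{lem:cover}
Let $0<h\le H\le1$. There is a family $\cA$ of Borel subsets of $[0,1)^d$
with
\[
  \log(1+\#\cA)\le CH^{-1}h^{1-d},\qquad
  \abs S\le C(h/H)^n\quad(S\in\cA),
\]
such that for every $f\in\cF$ some $S\in\cA$ contains
$\{z\in[0,1)^d:\abs{f(z)}\le h^n,\ \norm{\nabla f(z)}>H^p\}$.
\end{lem}

\begin{proof}
\textbf{Records.}
Let $Q$ be a half-open dyadic cube of side $\ell\le1$. Its \emph{record}
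lists the derivatives $\partial^\alpha f$, $\abs\alpha\le k$, at its
centre, each rounded down to a multiple of $\ell^{n-\abs\alpha}$. Let
$T_Q$ be the polynomial of degree at most $k$ with these derivatives. By
Taylor's theorem,
$\abs{\partial^\alpha(f-T_Q)}\le C\ell^{n-\abs\alpha}$ on the tripled
cube for $\abs\alpha\le k$. Hence, given the record of $Q$, the record of
a child or of an adjacent cube of equal size has at most $C_2$ possible
values. Also, for some $C_1\ge1$,
\begin{equation}\label{eq:taylor}
 \abs{f-T_Q}\le C_1\ell^n,\qquad
 \norm{\nabla f-\nabla T_Q}\le C_1\ell^p\qquad\text{on }Q .
\end{equation}

\textbf{Construction.}
Let $\ell_0\asymp H$ be the largest dyadic length with
$C_1\ell_0^p\le H^p/8$. If $h>\ell_0$, take $\cA=\{[0,1)^d\}$. Otherwise
round $h$ up to a dyadic length, which changes only the constants. For a
cube $Q$ of side $\ell\in[h,\ell_0]$ put
\[
 S_Q=\{z\in Q:\ \abs{T_Q(z)}\le2C_1\ell^n,\
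   \norm{\nabla T_Q(z)}\ge H^p/2\},
\]
and call $Q$ \emph{active} if $S_Q\ne\emptyset$. Record all cubes of side
$\ell_0$ in $[0,1)^d$. Then, recursively, record the children of each
recorded active cube of side greater than $h$. Let $S$ be the union of
the sets $S_Q$ over recorded cubes of side $h$. Let $\cA$ consist of all
sets $S$ obtained as $f$ ranges over $\cF$.

If $\abs{f(z)}\le h^n$ and $\norm{\nabla f(z)}>H^p$, then
by~\eqref{eq:taylor} we have $z\in S_Q$ for every dyadic $Q\ni z$ with
side in $[h,\ell_0]$. All these cubes are therefore recorded, and
$z\in S$. Conversely, on $S$ we have $\abs f\le3C_1h^n$ and
$\norm{\nabla f}\ge3H^p/8$. Lemma~\ref{lem:volume} with
$\lambda=8C_1h^nH^{-p}$ gives $\abs S\le C(h/H)^n$.

\textbf{Counting.}
Let $Q$ be active with side $\ell$, and put
$G=\sup_Q\norm{\nabla T_Q}\ge H^p/2$. Applying~\eqref{eq:sub} to a
directional derivative of $T_Q$ gives a subcube of volume $c\ell^d$ on
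which $\norm{\nabla T_Q}\ge G/2$. On this subcube
\[
 \norm{\nabla f}\ge G/4\ge H^p/8,\qquad
 \abs f\le3C_1\ell^n+\sqrt d\,\ell G\le C\ell\norm{\nabla f}.
\]
By Lemma~\ref{lem:volume}, these disjoint subcubes have total volume at
most $C\ell/H$. So there are at most $CH^{-1}\ell^{1-d}$ active cubes of
side $\ell$. Since $d\ge2$, summing over $\ell$ shows that at most
$CH^{-1}h^{1-d}$ cubes are recorded.

List the cubes of side $\ell_0$ so that consecutive ones are adjacent,
and then list the other recorded cubes level by level. The first record
has at most $(C/H)^C$ values. At each later step the earlier records
determine the next cube, or that the list ends, and leave at most $C_2$
values for its record. The complete list determines $S$, so
$\log(1+\#\cA)\le CH^{-1}h^{1-d}$.
\end{proof}

\subsection{Counting landmarks}\label{ssec:count}

Expectations of suprema are understood as outer expectations. The proofs
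bound each supremum by a measurable variable.

\begin{prop}[Incidence bound]\label{prop:incidence}
Under Assumption~\ref{ass:design}, for $m^{-1/d}\le H\le1$,
\[
 \E\sup_{f\in\cF}\nu_m\bigl\{\abs f\le m^{-n},\ \norm{\nabla f}>H^p\bigr\}
 \le C(mH^d)^{-\beta}.
\]
\end{prop}

\begin{proof}
Put $h=H(mH^d)^{-1/(n\kappa+d-1)}$. Since $mH^d\ge1$ and
$n\kappa+d-1\ge1$, we have $1/m\le h\le H$. By
Lemmas~\ref{lem:cover} and~\ref{lem:finite}, the expectation is at most
\[
 2\max_{S\in\cA}\nu(S)+\frac{\log(1+\#\cA)}m
 \le C\Bigl(\frac hH\Bigr)^{n\kappa}+\frac{C(H/h)^{d-1}}{mH^d}.
\]
Both terms equal $C(mH^d)^{-\beta}$.
\end{proof}

\section{Generalization Theory}\label{sec:gen}

We now turn the incidence bound into a risk bound. Define the distance
between two models as the supremum of
$\norm{\psi_\theta-\psi_{\theta'}}+\norm{P_\theta-P_{\theta'}}_F$. In the
oracle setting the supremum is over $\Om$. In the autoencoder setting it
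is over all inputs $x\in U$, in place of $\phi_\star(z)$, so the distance
does not involve the target. Put $\delta=m^{-n}$.

\begin{assumption}[Hypothesis class]\label{ass:class}
Every member of the class $\Theta$ is within $\delta$ of a regular model,
and some $\theta^\sharp\in\Theta$ is within $\delta$ of the target.
\end{assumption}

The class of all regular models qualifies, and so do classes of networks.
In the oracle setting, keep those members of the network class
$\cH_{B,s}(N,L)$ of~\cite{HY} that are within $\delta$ of a regular
model. This restriction uses no data. The $W^{1,\infty}$ approximation
bound in \cite[Assumption~4.3]{HY}, together with~\eqref{eq:proj},
supplies $\theta^\sharp$ once the network size exceeds a fixed power of
$m$. No upper limit on the size is needed. For autoencoders one
approximates $\phi_\star$ in $W^{1,\infty}$ and $\pi_\star$ uniformly. At
a kink of a ReLU network, the Jacobian is taken from an adjacent affine
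piece.

\medskip
\noindent\textbf{The sieved $\rho$-ERM.}
Let $H_j=2^{-j}$ for $0\le j\le J=\lfloor d^{-1}\log_2m\rfloor$. Then
$m^{-1/d}\le H_J<2m^{-1/d}$ and $\delta\le H_J^p$.
\begin{enumerate}[leftmargin=*]
\item Keep the models that reconstruct the landmarks:
 $\cV=\{\theta\in\Theta:\max_i\norm{\psi_\theta(z_i)-x_i}\le\delta\}$.
 This set contains $\theta^\sharp$.
\item Without looking at the labels, choose for each $j$ a maximal subset
 $\cV_j\subset\cV$ whose distinct members satisfy
 $\max_i\norm{P_\theta(z_i)-P_{\theta'}(z_i)}_F>3H_j^p$.
\item Let $(\hat\jmath,\hat\theta)$ minimize $\cL(\theta)+\pen_j$ over
 $0\le j\le J$ and $\theta\in\cV_j$, where
 \[
  \cL(\theta)=\frac1m\sum_{i=1}^m\Bigl[\norm{\psi_\theta(z_i)-x_i}^2
    +\tfrac12\norm{P_\theta(z_i)-Y_i}_F^2\Bigr],\qquad
  \pen_j=\frac{2\tau^2}{\gamma m}\log\bigl(2^{j+1}\#\cV_j\bigr).
 \]
\end{enumerate}
All selections are assumed measurable. The estimator does not use $\nu$,
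$A$ or $\kappa$. The regular neighbours of distinct members of $\cV_j$
have projector fields more than $H_j^p$ apart in sup norm. So
Lemma~\ref{lem:regular}(iii) gives
\begin{equation}\label{eq:pen}
  \log\#\cV_j\le CH_j^{-d},\qquad
  \pen_j\le Cv_j,\quad\text{where } v_j:=\frac{\tau^2}{mH_j^d}.
\end{equation}

\subsection{Main generalization results}

Assumptions~\ref{ass:target}, \ref{ass:design}, \ref{ass:labels}
and~\ref{ass:class} are in force in this subsection. The first lemma says
that, within $\cV$, a uniform tangent error of size $H^p$ costs much less
than $H^{2p}$ in mean square. Put $a_l=H_l^{2p}(mH_l^d)^{-\beta}$.

\begin{lem}[From reconstruction to tangent error]\label{lem:bridge}
For $0\le j\le J$,
\[
 \E\sup_{\theta\in\cV}\frac1m\sum_{i=1}^m
 \min\bigl\{\norm{P_\theta(z_i)-P_\star(z_i)}_F^2,\,H_j^{2p}\bigr\}
 \le C\sum_{l=j}^Ja_l .
\]
\end{lem}

\begin{proof}
Let $\theta\in\cV$, and let $f$ be the residual of a regular model within
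$\delta$ of $\theta$. Then $\norm{f(z_i)}\le2\delta$ for all $i$. By
Lemma~\ref{lem:regular}(i), for some constant $C_0\ge2$ the components of
$f/C_0$ lie in $\cF$. They have modulus at most $m^{-n}$ at every
landmark. By Lemma~\ref{lem:regular}(ii),
$\norm{P_\theta-P_\star}_F\le\delta+\sqrt2\,s^{-1}\norm{Df}_F$.

Put $C_3=1+\sqrt{2D}\,C_0/s$. If
$\norm{P_\theta(z_i)-P_\star(z_i)}_F>C_3H_l^p$, then some component of
$f/C_0$ has gradient of norm greater than $H_l^p$ at $z_i$. By
Proposition~\ref{prop:incidence}, the supremum over $\cV$ of the fraction
of such indices has mean at most $C(mH_l^d)^{-\beta}$. Finally, for
$x\ge0$,
\[
 \min\{x^2,H_j^{2p}\}\le C_3^2H_J^{2p}
   +C\sum_{l=j}^JH_l^{2p}\,\one\{x>C_3H_l^p\},
\]
and $H_J^{2p}\le Ca_J$.
\end{proof}

The second lemma passes from the landmarks to $\nu$, by a standard
covering argument applied level by level. Write
$R_m(\theta)=\int\ell_\rho(z;\theta)\,d\nu_m(z)$.

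\begin{lem}[From empirical to population risk]\label{lem:transfer}
For a suitable constant $C$,
\[
 \E\sup_{\theta\in\Theta}\bigl(R(\theta)-CR_m(\theta)\bigr)_+
 \le\frac Cm\sum_{j=0}^JH_j^{2p-d}.
\]
\end{lem}

\begin{proof}
Put $e_\theta=\ell_\rho(\cdot\,;\theta)^{1/2}$ and $t_j=H_j^p$. Replacing
$\theta$ by a regular neighbour changes $e_\theta$ by at most $\delta$,
and $\delta^2\le t_J^2\le CH_J^{2p-d}/m$. So it suffices to treat regular
models. Lemma~\ref{lem:regular}(iii) gives $\exp(CH_j^{-d})$ functions
$e'$ such that each $e_\theta$ is uniformly within $t_j/4$ of one of
them. For that one,
\[
 \{e_\theta>t_j\}\subset\{e'>3t_j/4\}\subset\{e_\theta>t_j/2\}.
\]
By Lemma~\ref{lem:finite} there is a variable $\zeta_j\ge0$ with
$\E\zeta_j\le C/(mH_j^d)$ such that
$\nu\{e_\theta>t_j\}\le2\nu_m\{e_\theta>t_j/2\}+\zeta_j$ for all regular
$\theta$. Multiply by $t_j^2$ and sum over $j$. The claim follows because
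$e_\theta\le C$, and therefore
\[
 e_\theta^2\le t_J^2+C\sum_jt_j^2\one\{e_\theta>t_j\},\qquad
 \sum_jt_j^2\one\{e_\theta>t_j/2\}\le Ce_\theta^2 .\qedhere
\]
\end{proof}

The rate in the main theorem is
\begin{equation}\label{eq:rate}
 r_m(\beta,\tau)=\max_{m^{-1/d}\le H\le1}\
 \min\Bigl\{\frac{H^{2p}}{(mH^d)^\beta},\ \frac{\tau^2+H^{2p}}{mH^d}\Bigr\}.
\end{equation}
Put $\varepsilon_m=m^{-2p/d}\log m$ if $2p/d\in\{\beta,1\}$, and
$\varepsilon_m=0$ otherwise.

\begin{thm}[Generalization in $\rho$ with noisy covariances]
\label{thm:main}
In both the oracle and the autoencoder setting, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The sieved $\rho$-ERM satisfies
 $\E R(\hat\theta)\le C\bigl(r_m(\beta,\tau)+\varepsilon_m\bigr)$.
\item Without any use of the labels,
 $\E\sup_{\theta\in\cV}R(\theta)\le
 C\bigl(m^{-\min\{\beta,2p/d\}}+\varepsilon_m\bigr)$.
\item If $\Om=(0,1)^d$ and $\nu(E)\ge a\abs E$ for some $a>0$ and all
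 Borel $E\subset\Om$, then
 $\E\sup_{\theta\in\cV}R(\theta)\le C_a\,m^{-2p/d}$.
\end{enumerate}
\end{thm}

\noindent\textbf{Interpretation.}
For $\tau=0$ the second entry in~\eqref{eq:rate} is the smaller one, and
it is monotone in $H$. For $\tau=1$ and $2p/d>\beta$, the two entries
balance at $mH^d\asymp m^{2p/(2p+d_*)}$. For $2p/d\le\beta$, the maximum
is attained at $H=m^{-1/d}$. Therefore
\[
 r_m(\beta,0)=m^{-\min\{1,\,2p/d\}},\qquad
 r_m(\beta,1)\asymp m^{-2p/\max\{d,\,2p+d_*\}} .
\]
The setting of \cite[Theorem~4.5]{HY} is the oracle setting with
$\kappa=\tau=0$, and there the first exponent exceeds that
of~\eqref{eq:old} for all $n$ and $d$. In that case no sieve is needed:
Lemma~\ref{lem:transfer} gives the same bound for every
$\theta\in\Theta$ with $\cL(\theta)\le\delta^2$, and so for plain
$\rho$-ERM over $\Theta$.

The second exponent exceeds that of~\eqref{eq:old} whenever $\kappa>0$.
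If also $2p/d>\beta$, it exceeds the exponent $\beta$ available from
reconstruction alone. Part (iii) shows that the same estimator reaches
the known rate for nondegenerate designs~\cite{AL}, whatever the noise.
Its proof uses the local spacing idea of~\cite{KS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r_m=r_m(\beta,\tau)$ and
$\Delta(\theta)=\frac1{2m}\sum_i\norm{P_\theta(z_i)-P_\star(z_i)}_F^2$.
The endpoints in~\eqref{eq:rate} give $r_m\ge m^{-\min\{1,2p/d\}}$. The
bound in Lemma~\ref{lem:transfer} is at most
$C(m^{-\min\{1,2p/d\}}+\varepsilon_m)$, and $R_m\le\delta^2+\Delta$ on
$\cV$. So for (i) and (ii) it suffices to bound $\Delta$.

\smallskip
\textbf{(ii)} Rank-$d$ projectors satisfy $\norm{P-P'}_F^2\le2d$. Hence
Lemma~\ref{lem:bridge} with $j=0$ gives
\begin{equation}\label{eq:nolabel}
 \E\sup_{\theta\in\cV}\Delta(\theta)\le C\sum_{l=0}^Ja_l
 \le C\bigl(m^{-\min\{\beta,2p/d\}}+\varepsilon_m\bigr).
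\end{equation}

\textbf{(i)} If $2p/d\le\beta$, then~\eqref{eq:nolabel} suffices. Assume
$2p/d>\beta$. Then $a_l$ decreases geometrically, and
$\sum_{l\ge j}a_l\le Ca_j$.

Condition on the landmarks, which fixes the sets $\cV_j$, and write $\E'$
for the conditional expectation. We use the usual argument for penalized
selection~\cite{BBM}. Put
\[
 \bar\Delta(\theta)=\frac1m\sum_i\ip{\bar Y_i}{P_\star(z_i)-P_\theta(z_i)},
 \qquad
 Z(\theta)=\frac1m\sum_i\ip{Y_i-\bar Y_i}{P_\star(z_i)-P_\theta(z_i)} .
\]
Since $\norm{P_\theta}_F^2=d$, the loss $\cL$ on $\cV$ is the sum of
$\bar\Delta+Z$, a term free of $\theta$, and a term in $[0,\delta^2]$.
Lemma~\ref{lem:curv} gives $\gamma\Delta\le\bar\Delta\le\Gamma\Delta$.

For $\tau>0$ let $\lambda=\gamma m/(2\tau^2)$.
Assumption~\ref{ass:labels} gives
$\E'e^{-\lambda Z(\theta)}\le e^{\lambda^2\tau^2\Delta(\theta)/m}
=e^{\lambda\gamma\Delta(\theta)/2}$. Therefore
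\[
 \E'\sum_{j}\sum_{\theta\in\cV_j}
 \exp\Bigl(-\lambda\bigl[\tfrac\gamma2\Delta(\theta)+Z(\theta)
   +\pen_j\bigr]\Bigr)\le\sum_j2^{-j-1}\le1 .
\]
By Jensen's inequality,
$\E'[\frac\gamma2\Delta(\hat\theta)+Z(\hat\theta)+\pen_{\hat\jmath}]\ge0$.
This also holds for $\tau=0$, when $Z=0$. For any $j$ and any fixed
$\theta\in\cV_j$, minimality and $\E'Z(\theta)=0$ now give
\[
 \tfrac\gamma2\,\E'\Delta(\hat\theta)
 \le\E'\bigl[\bar\Delta(\hat\theta)+Z(\hat\theta)+\pen_{\hat\jmath}\bigr]
 \le\Gamma\Delta(\theta)+\pen_j+\delta^2 .
\]
By maximality, the projectors of some $\theta\in\cV_j$ are within
$3H_j^p$ of those of $\theta^\sharp$ at all landmarks, and so within
$4H_j^p$ of $P_\star$. Lemma~\ref{lem:bridge} gives
$\E\Delta(\theta)\le Ca_j$ for this choice. With~\eqref{eq:pen} and
$\delta^2\le Ca_J$, we obtain
\begin{equation}\label{eq:tradeoff}
  \E\Delta(\hat\theta)\le C(a_j+v_j)\qquad(0\le j\le J).
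\end{equation}

It remains to choose $j$. By~\eqref{eq:rate}, $\min\{a_j,v_j\}\le r_m$
for every $j$. If $v_0>a_0$, then~\eqref{eq:nolabel} gives
$\E\Delta(\hat\theta)\le Ca_0\le Cr_m$. Otherwise let $j$ be the largest
index with $v_j\le a_j$, so that~\eqref{eq:tradeoff} is at most $Ca_j$.
If $j=J$, then $a_j\le Cm^{-2p/d}\le Cr_m$. If $j<J$, then
$a_j\le Ca_{j+1}=C\min\{a_{j+1},v_{j+1}\}\le Cr_m$.

\smallskip
\textbf{(iii)} Fix $z\in\Om$, and let $Q_j\ni z$ be the dyadic cube of
side $H_j$. Let $F_j$ be the event that some dyadic subcube of $Q_j$ of
side $2^{-g}H_j$ contains no landmark. Its probability is at most
$C\exp(-camH_j^d)$.

Suppose that $F_j$ does not occur. Let $\theta\in\cV$, and let $f$ be as
in the proof of Lemma~\ref{lem:bridge}. The Taylor polynomial on $Q_j$ of
each component of $f$ has modulus at most $2\delta+CH_j^n\le CH_j^n$ at
the landmarks in $Q_j$. By~\eqref{eq:sub} and~\eqref{eq:markov}, it is at
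most $CH_j^n$ on $Q_j$, and its gradient is at most $CH_j^p$. Thus
$\ell_\rho(z;\theta)\le CH_j^{2p}$ by Lemma~\ref{lem:regular}(ii). Since
$\ell_\rho\le C$ always, considering the first $j$ for which $F_j$ occurs
gives
\[
 \sup_{\theta\in\cV}\ell_\rho(z;\theta)
 \le CH_J^{2p}+C\sum_{j=0}^JH_j^{2p}\one_{F_j}.
\]
The right side has mean at most $C_am^{-2p/d}$. Integrate over $z$.
\end{proof}

\subsection{Matching lower bounds}\label{ssec:lower}

In this subsection $\Om=(0,1)^d$, $A\ge3$, $s\le1$ and
$\gamma\le1\le\Gamma$, and $U$ is the ball of radius $2\sqrt d$ about the
origin. We take $B$ large enough that every Monge patch
$\phi_\star(z)=(z,f(z),0,\dots,0)$ with $f\in\cF$ satisfies
Assumption~\ref{ass:target}, after a cutoff far from the origin.

\begin{thm}[Minimax lower bound]\label{thm:lower}
For every estimator, in either setting, there are a target, a design and
labels satisfying Assumptions~\ref{ass:target}, \ref{ass:design}
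and~\ref{ass:labels} for which its expected risk is at least
$c\,r_m(\beta,\tau)$. If the landmarks are required to be i.i.d., the
same holds with $\beta$ replaced by $\beta'=2n\kappa/(2n\kappa+d-1)$.
\end{thm}

So Theorem~\ref{thm:main}(i) is optimal up to $\varepsilon_m$. Taking
$\tau^2\ge m$ shows the same for part (ii), among estimators that ignore
the labels. The i.i.d.\ lower bound is of the same order as the general
one when $\kappa=0$, when $\tau=0$, and when $2p/d\le\beta$. In
particular, \eqref{eq:old} is the minimax rate for arbitrary designs with
constant noise.

The difficulty is to hide a slope from exact positions. We perturb the
design together with the chart, so that a single observation in a small
cell carries no information. Priors with this property are used for
semiparametric functionals in~\cite{RTLV}.

\begin{proof}
Fix $H\in[m^{-1/d},1]$. Put $b=\beta$ in the independent case and
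$b=\beta'$ in the i.i.d.\ case, and let
\[
 K=\bigl\lfloor\min\{(mH^d)^{1-b},\,1+\tau^2H^{-2p}\}\bigr\rfloor\ge1 .
\]
By~\eqref{eq:rate}, it suffices to prove the lower bound
$cKH^{2p}/(mH^d)$. Put $K'=K$ in the independent case and $K'=K^2$ in the
i.i.d.\ case. Let $\epsilon\le1/8$ be a small constant. Let $\chi$ be a
smooth function supported in $(-\frac12,\frac12)^d$ and equal to one on
$[-\frac14,\frac14]^d$.

\smallskip
\textbf{Charts.}
Place $I=\lfloor1/H\rfloor^d$ disjoint open cubes of side $\ell=H/2$,
called blocks, in $(0,\frac12)^d$. Let $y_a$ be the centre of block $a$.
Inside $y_a+\ell[-\frac14,\frac14]^d$ place $K'$ disjoint open cubes,
called cells, of side $h=\ell/(2\lceil K'^{1/(d-1)}\rceil)$, with centres
$y_{a,r}$ on the hyperplane through $y_a$ orthogonal to $e_1$. Take
independent uniform signs $\omega_a$ and independent $\alpha_{a,r}$
uniform on $[-1,1]$. Define
\begin{equation}\label{eq:prior}
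 f(z)=\epsilon\sum_a\omega_aH^p\,(z-y_a)_1\,
   \chi\Bigl(\frac{z-y_a}\ell\Bigr)
 +\frac\epsilon4\sum_{a,r}\alpha_{a,r}h^n
   \chi\Bigl(\frac{z-y_{a,r}}h\Bigr).
\end{equation}
In each sum the supports are disjoint, and the amplitude is of the order
of $\epsilon$ times the $n$th power of the scale. So $f\in\cF$ for small
$\epsilon$. The target is the Monge patch of $f$.

\smallskip
\textbf{Design.}
Each index $i$ first chooses a cell or the background
$\Om\cap\{z_1>\frac12\}$. The choices are independent of each other and
of $(\omega,\alpha)$. Note that $IK\le m$. In the independent case, assign
one index to each of the $IK$ cells; it chooses that cell with
probability $\epsilon$. In the i.i.d.\ case, every index chooses each
cell with probability $\epsilon K/(mK')$. All remaining probability goes
to the background, where $z_i$ is uniform.

Put $w=h^n/(4H^p)\le h/4$. If index $i$ chooses cell $(a,r)$, let
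\[
 z_i=y_{a,r}+(wu_i,\,hu_i'),\qquad
 u_i=\omega_a\frac{\alpha_i'-\alpha_{a,r}}2,
\]
where $\alpha_i'$ is uniform on $[-1,1]$ and $u_i'$ is uniform on
$[-\frac14,\frac14]^{d-1}$, independently of everything else. Both
cutoffs in~\eqref{eq:prior} equal one at $z_i$ and have zero gradient
there. Hence
\begin{equation}\label{eq:values}
 f(z_i)=\frac{\epsilon h^n}4\cdot\frac{\alpha_i'+\alpha_{a,r}}2,\qquad
 \nabla f(z_i)=\epsilon\omega_aH^pe_1 .
\end{equation}
Exchanging $\alpha_i'$ and $\alpha_{a,r}$ shows that the law of
$(z_i,f(z_i))$ given $\omega_a$ does not depend on $\omega_a$.

Given $(\omega,\alpha)$, the landmarks are independent. Their average law
$\nu$ gives the cells total mass $\mu=\epsilon IK/m$. This mass is spread
uniformly over a set of volume
\[
 V=IK'w(h/2)^{d-1}\asymp(h/H)^n\asymp K'^{-n/(d-1)} .
\]
Since $mH^d\ge K^{1/(1-b)}$, we have
$\mu\le\epsilon K^{-b/(1-b)}=\epsilon K'^{-n\kappa/(d-1)}\le V^\kappa$
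for small $\epsilon$. Thus
$\nu(E)\le\mu\min\{1,\abs E/V\}+2\abs E\le3\abs E^\kappa$, and
Assumption~\ref{ass:design} holds.

\smallskip
\textbf{Labels.}
Let $Y_i=P_\star(z_i)+\tau G_i$, with independent $G_i$ that are standard
Gaussian in the space of symmetric matrices with the Frobenius norm.
By~\eqref{eq:values}, the projector at any design point of block $a$ is
one of two fixed matrices $P_\pm$, according to the sign $\omega_a$. With
$\eta=\epsilon H^p$,
\[
 \norm{P_+-P_-}_F=\frac{2\sqrt2\,\eta}{1+\eta^2}\in[\epsilon H^p,H^p].
\]

\textbf{Testing.}
Draw a test point $z_0\sim\nu$ by the same mechanism, using the average
of the cell probabilities. The Bayes risk is at least
$\frac12\E\norm{\hat P-P_\star(z_0)}_F^2$, where $\hat P$ is the
projector predicted at the test point. In both settings $\hat P$ is a
function of $(z_i,x_i,Y_i)_{i=1}^m$ and $(z_0,\phi_\star(z_0))$.

With probability $\mu$ the test point chooses a cell, say in block $a$.
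Call the choices \emph{good} if at most $K-1$ landmarks choose block $a$,
and no two of the indices $0,\dots,m$ choose the same cell of that block.
Condition on the test cell. The first requirement fails with probability
at most $\epsilon$, by Markov's inequality. A landmark shares the test
cell with probability at most $\epsilon K/K'\le\epsilon$. Two landmarks
never share a cell in the independent case. In the i.i.d.\ case they
share a cell of block $a$ with probability at most
$\binom m2K'(\epsilon K/(mK'))^2\le\epsilon^2$. So the choices are good
with conditional probability at least $1/2$.

Condition on good choices. Observations outside block $a$ are independent
of $\omega_a$ and of the observations inside it. The points inside use
distinct variables $\alpha_{a,r}$. Hence the joint law of their latent
coordinates and positions, including those of the test point, is free of
$\omega_a$. Given $\omega_a$, their labels are independent of these
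positions. The Kullback--Leibler divergence between the two conditional
laws of the observations is therefore zero if $K=1$. If $K>1$, it is at
most $(K-1)H^{2p}/(2\tau^2)\le1/2$. By Pinsker's inequality the total
variation distance is at most $1/2$. Since
\[
 \tfrac12\bigl(\norm{\hat P-P_+}_F^2+\norm{\hat P-P_-}_F^2\bigr)
 \ge\tfrac14\norm{P_+-P_-}_F^2,
\]
the conditional mean of $\norm{\hat P-P_\star(z_0)}_F^2$ is at least
$\epsilon^2H^{2p}/8$. The Bayes risk is thus at least
$c\mu H^{2p}\ge cKH^{2p}/(mH^d)$, and some value of $(\omega,\alpha)$ has
at least this expected risk.
\end{proof}

Finally, a better analysis of the estimator in~\cite{HY} could not have
improved the exponent in~\eqref{eq:old}. Let $\cH_{B,s}(N,L)$ consist of
the ReLU networks of width at most $N$ and depth at most $L$ with
$\norm\phi_{W^{1,\infty}(\Om)}\le B$ and $\sigmin(D\phi)\ge s$ almost
everywhere.

\begin{prop}[Limit of the unrestricted ERM]\label{prop:erm}
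Consider the oracle setting with i.i.d.\ uniform landmarks and exact
projectors. Let $N,L\ge C$, and put $\varrho=(m\log m)^{-2p/(2p+d)}$.
There is a regular target for which either every member of
$\cH_{B,s}(N,L)$ has risk at least $c\varrho$, or some selection of
members with zero training loss has expected risk at least $c\varrho$.
\end{prop}

The proof is in Appendix~\ref{app:deferred}.

\section{Discussion and Future Work}\label{sec:discussion}

The two terms of the $\rho$-loss have different statistical roles.
Reconstruction confines tangent errors of size $H^p$ to a fraction
$(mH^d)^{-\beta}$ of the landmarks. The covariance labels resolve the
remaining ambiguity at a variance cost of $\tau^2/(mH^d)$. Balancing the
two gives the effective dimension $d_*$. Knowing the latent coordinates
does not improve the minimax exponent.

The results have several limits. The estimator is a global minimizer that
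uses $n,B,s,\tau$ and $\gamma$, and we give no efficient algorithm and no
experiments. Landmark positions are exact, and the labels must have the
correct leading eigenspace in the mean, so bias from a finite burst
length is not covered. For curves ($d=1$), the proof of
Theorem~\ref{thm:main} applies with $\beta=0$, where
Proposition~\ref{prop:incidence} is trivial. We have not treated
$\kappa>0$ in that case.

\medskip
\noindent\textbf{Future work.}
For identically distributed landmarks our bounds leave a gap when
$\kappa>0$, $\tau>0$ and $2p/d>\beta$. For $d=n=2$, bounded density and
constant noise, they place the optimal exponent between $3/4$ and $5/6$.
An i.i.d.\ sample contains unusually close pairs, which
Proposition~\ref{prop:incidence} does not exploit, so the upper bound may
be improvable there. We have also not decided whether the logarithm in
$\varepsilon_m$ is needed for our estimator.

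\appendix
\section{Deferred proofs}\label{app:deferred}

We use two published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Any $S\ge1$ real polynomials of degree at most $r\ge1$ in $W$
 variables realize at most $(CSr)^W$ sign vectors in
 $\{-1,0,1\}^S$~\cite{PR}.
\item Let $V'=N'^2L'^2$, and let $\omega_0,\dots,\omega_{V'-1}$ be bits.
 Some ReLU network of width $O(N')$ and depth $O(L')$ equals $\omega_j$
 on $[j,j+\frac34]$ for each $j$. It is the composition of the step
 function of \cite[Proposition~4.3]{LSYZ} with the bit-fitting network of
 \cite[Lemma~5.7]{LSYZ}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Put $V=N^2L^2$.

\smallskip
\textbf{Case $V\le m\varrho$.}
Divide $\Om$ into $I$ cubes of side $H$ with centres $y_a$, where $I$ is
of the order of a large constant times $V\log V$. Let $f$ be the first
sum in~\eqref{eq:prior}, with $\ell=H$ and random signs. For
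$u\in[-\frac14,\frac14]^d$, the $(1,d+1)$ entry of $P_\star(y_a+Hu)$ has
sign $\omega_a$ and modulus at least $cH^p$.

Fix $u$. We count the sign vectors of the same entry for networks at
these $I$ points, layer by layer as in~\cite{BHLM}. There are
$W\le CN^2L$ weights. Once the activation signs in earlier layers are
fixed at all $I$ points, the preactivations in the next layer are
polynomials of degree at most $L$ in the weights. Once all activation
signs are fixed, the chain-rule Jacobian $X$ is polynomial in the
weights; it agrees with $D\phi$ almost everywhere. The projector entry
has the sign of the corresponding entry of
$X\operatorname{adj}(X^\top X)X^\top$, which has degree at most
$2d(L+1)$. Summing over depths, (F1) gives at most
$L(CINL)^{W(L+1)}\le e^{I/16}$ sign vectors.

By Hoeffding's inequality, $\omega$ agrees with a fixed vector in at
least $3I/4$ places with probability at most $e^{-I/8}$. So with
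probability at least $1/2$, every network has the wrong sign at $I/4$ or
more of the points. Integrating over $u$ gives
$\E_\omega\inf_\theta R(\theta)\ge cH^{2p}\ge c(V\log V)^{-2p/d}$. Since
$V\log V\le\varrho m\log m$, this is at least $c\varrho$.

\smallskip
\textbf{Case $V>m\varrho$.}
Take the flat target $\phi_\star(z)=(z,0)$. Choose positive integers
$N'\le N/C$ and $L'\le L/C$ such that $V'=N'^2L'^2$ satisfies
$c\min\{m,V\}\le V'\le m$. Let $t$ be $2m$ times the first coordinate of
$z$. For $0\le j<V'$, set $\omega_j=1$ if no landmark has
$t\in[j,j+1]$, and $\omega_j=0$ otherwise. Each $\omega_j$ equals one
with probability at least $1/2$. Let $F$ be the network from (F2), and
put
\[
 f(z)=\frac1{2m}\min\Bigl\{
  \bigl(\operatorname{dist}(\min\{t,V'\},\mathbb Z)-\tfrac14\bigr)_+,\
  F(t)_+\Bigr\}.
\]
The sawtooth is obtained by rescaling the composition of $2L'$ zigzag
maps with $2N'$ pieces each, because $(2N')^{2L'}\ge2V'$. So
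$(z,f(z),0)$ belongs to $\cH_{B,s}(N,L)$. The function $f$ vanishes near
every landmark, so the training loss is zero. Its slope is $\pm1$ on a
set of expected volume at least $V'/(8m)\ge c\varrho$, and on that set
the loss is at least $1/2$.
\end{proof}

\end{document}
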